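# The Attainable Range of the Kernel Correlation between Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel correlation of Catalano, Lavenant and Mascari measures the dependence between two random probabilities. It lies in $[-1,1]$ and, for suitable kernels and discrete priors, equals $1$ only under exchangeability. We study how far these two statements can be strengthened, for a bounded continuous characteristic kernel and a common atomless base measure. For species sampling marginals, the correlation exceeds $-1$ by at least a constant times the smaller tie probability. For Dirichlet process marginals with concentrations $c_1,c_2$, we prove a non-asymptotic expansion of the largest and smallest correlations over all couplings. Under a spectral summability condition, their distances from $\pm1$ equal an explicit constant times $(c_1^{-1/2}\mp c_2^{-1/2})^2$, up to $o(1/c)$ as $c=\min(c_1,c_2)\to\infty$. This yields the asymptotically best constant in a stable form of the detection of exchangeability. The condition holds for the Gaussian kernel when the base measure is uniform on a cube or univariate normal. For Sobolev kernels of order $s$ on $[0,1]^m$, with a base density bounded above and below, we find the order of the distance from $-1$, which changes at $s=m$. The Laplace kernel on an interval is critical. For a positive $C^2$ base density we obtain its rate $(\log c)/c$ with the exact constant.

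*Keywords.* Bayesian Nonparametrics, Dirichlet Process, Fréchet Bounds, Kernel Correlation, Stein's Method.

## 1 Introduction

A Bayesian model for two groups of partially exchangeable observations has the form
$$X_{i,j}\mid \tilde P_1,\tilde P_2\ \overset{\text{ind}}{\sim}\ \tilde P_i,\qquad (\tilde P_1,\tilde P_2)\sim Q .$$
Catalano, Lavenant and Mascari (2025), henceforth CLM, summarize the dependence in $Q$ by the *kernel correlation* $\mathrm{Corr}_k(\tilde P_1,\tilde P_2)$. This is the correlation between the mean embeddings $\mu_k(\tilde P_1)$ and $\mu_k(\tilde P_2)$ in the reproducing kernel Hilbert space $\mathbb H_k$ of a kernel $k$. Their Proposition 3 places the index in $[-1,1]$. Their Theorem 5 says that the value $1$ forces $\tilde P_1=\tilde P_2$ almost surely (a.s.), provided that $k$ is $c_0$-universal and both probabilities are a.s. discrete with atomless means. They propose to compare models by fixing the index at a common value.

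Two quantitative questions follow. Which values can be prescribed once the marginal priors have been chosen? And does a value near $1$ imply that the model is near exchangeability? We measure the second property by
$$\mathcal E(Q)=\mathbb E\,\|\mu_k(\tilde P_1)-\mu_k(\tilde P_2)\|_{\mathbb H_k}^2 .$$
A variant of Example SM2 of CLM shows that the second question also requires a restriction on the marginals.

**Example 1.** Let $P_0$ be atomless and $k$ be $c_0$-universal. Take independent Dirichlet processes $\tilde P_1\sim\mathrm{DP}(1,P_0)$ and $\tilde P'\sim\mathrm{DP}(M,P_0)$, and put $\tilde P_2=(\tilde P_1+\tilde P')/2$. Theorem 5 of CLM applies for every $M$. Yet
$$\mathrm{Corr}_k(\tilde P_1,\tilde P_2)=\Big(1+\frac2{M+1}\Big)^{-1/2}\longrightarrow1\quad\text{as }M\to\infty,$$
while $\mathcal E(Q)\ge\mathrm{Var}_k(\tilde P_1)/4$ stays bounded away from zero.

We therefore concentrate on the standard marginals $\tilde P_i\sim\mathrm{DP}(c_i,P_0)$ and allow every joint law. Write $\rho_+$ and $\rho_-$ for the supremum and infimum of the kernel correlation, and $c=\min(c_1,c_2)$. Under a summability condition on the spectrum of $k$, we prove
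$$1\mp\rho_\pm=\frac{\Gamma}{3T}\Big(\frac1{\sqrt{c_1}}\mp\frac1{\sqrt{c_2}}\Big)^2+o\Big(\frac1c\Big).\tag{1}$$
Here $T$ is the variance of $k(X,\cdot)$ for $X\sim P_0$, and $\Gamma>0$ is an explicit functional of its third moments. The explanation is that a standardized Dirichlet process is asymptotically Gaussian, with a limit that is symmetric and free of the concentration. What keeps the correlation away from $\pm1$ is the remaining skewness.

For real variables, extremal correlations are attained by monotone couplings (Whitt, 1976). For random probabilities, the results we know concern particular constructions. Franzolini et al. (2025) express the correlation of multivariate species sampling models through tie probabilities. Ascolani et al. (2024) obtain negative dependence from i.i.d. pairs of atoms, and reach the full range for the correlation of real observations. We show that their construction keeps the kernel correlation a fixed distance from $-1$, whereas $\rho_-\to-1$. To our knowledge, the range of the kernel correlation over all couplings has not been studied.

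Mathematically, (1) is a second-order central limit theorem in Wasserstein distance. Rio (2011) found the asymptotic constant for sums of real variables. Bonis (2024) proved a corresponding upper bound in fixed dimension with identity covariance, and his third-moment functional is the equal-eigenvalue case of ours. Fang et al. (2026) and Ruan (2026) give recent Wasserstein bounds for sums of independent vectors. Couplings with logarithmic errors go back to Komlós et al. (1975); see Lo (1987) for Dirichlet weights. Our problem requires matching bounds between two non-Gaussian laws, in infinite dimension and with decaying eigenvalues.

We use the interpolation and Stein kernel method of Ledoux et al. (2015), iterated in the spirit of Fathi (2018). Extracting a logarithmic constant by linearization and a heat kernel is an idea from Ambrosio et al. (2019). The main additional step is to divide each third derivative among its three coordinates according to their transport costs, with errors that stay small when the dimension is as large as $c^{1-\gamma}$.

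### Overview and Organization of the Main Results

Section 2 fixes the assumptions and notation. Section 3 improves the bound $-1$ for all species sampling marginals with a common base measure. Section 4 contains the non-asymptotic expansion and formula (1). Section 5 derives the stable form of the detection theorem for Dirichlet marginals. Section 6 treats Sobolev and Laplace kernels, for which the rate can differ from $1/c$. All proofs are in the Supplementary Material, which follows the references.

## 2 Preliminaries on Kernel Correlation

Throughout, $\mathbb X$ is a Polish space, $P_0$ is an atomless probability on $\mathbb X$, and $k$ is a bounded, continuous, positive-definite kernel. We assume that $k$ is *characteristic*: the embedding $\mu_k(P)=\int k(x,\cdot)\,dP(x)$ is injective on probabilities. We write $Pf=\int f\,dP$.

The kernel covariance $\mathrm{Cov}_k(\tilde P_1,\tilde P_2)$ is the expected inner product of the centred embeddings. The variance $\mathrm{Var}_k$ and the correlation $\mathrm{Corr}_k$ are derived from it in the usual way.

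Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the covariance operator of $k(X,\cdot)$, $X\sim P_0$, with orthonormal eigenvectors $e_j\in\mathbb H_k$. Set
$$\phi_j=\frac{e_j-P_0e_j}{\sqrt{\lambda_j}},\qquad T=\sum_j\lambda_j=\int k(x,x)\,dP_0(x)-\iint k\,dP_0\,dP_0 .$$
The functions $\phi_j$ are bounded, centred and orthonormal in $L^2(P_0)$. With
$$\kappa_{ijl}=P_0(\phi_i\phi_j\phi_l),\qquad \tau_{ij}=1+P_0(\phi_i^2\phi_j^2),$$
define
$$\Gamma_N=\sum_{i,j,l\le N}\frac{\kappa_{ijl}^2}{\lambda_i^{-1}+\lambda_j^{-1}+\lambda_l^{-1}},\qquad S_N=\sum_{i,j\le N}\lambda_{\max(i,j)}\,\tau_{ij},\qquad K_N=\sup_{\operatorname{supp}P_0}\sum_{j\le N}\phi_j^2 .$$
The quantity $\Gamma_N$ gives the leading term, while $S_N$ and $K_N\ge N$ control the errors. Let $\Gamma$ and $S$ be the increasing limits of $\Gamma_N$ and $S_N$, possibly infinite.

**Lemma 1.** *Every probability $P$ carried by $\operatorname{supp}P_0$ satisfies $\mu_k(P)-\mu_k(P_0)=\sum_j\sqrt{\lambda_j}\,P(\phi_j)\,e_j$. Moreover, $\Gamma_N\le S_N$ and $\Gamma>0$.*

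## 3 A Lower Bound for Species Sampling Marginals

In this section we show that discreteness limits negative dependence. A species sampling process has the form
$$\tilde P=\sum_hw_h\delta_{Y_h}+\Big(1-\sum_hw_h\Big)P_0,$$
where the $Y_h$ are i.i.d. from $P_0$ and independent of the weights. Its tie probability is $\mathbb E\sum_hw_h^2$. Examples include Pitman–Yor processes and the marginals of a hierarchical Dirichlet process. For $\mathrm{DP}(c,P_0)$ the tie probability is $1/(1+c)$.

**Proposition 2.** *There is $a_*\in(0,1)$, depending only on $k$ and $P_0$, with the following property. If $\tilde P_1,\tilde P_2$ are species sampling processes with base measure $P_0$ and tie probabilities $t_1,t_2>0$, then under every joint law*
$$\mathrm{Corr}_k(\tilde P_1,\tilde P_2)\ge-1+a_*\min(t_1,t_2).$$

Theorem 4 shows that the order $\min(t_1,t_2)$ cannot be improved when $S<\infty$.

**Remark 1.** Ascolani et al. (2024) take $\tilde P_i=\sum_hw_{i,h}\delta_{Y_{i,h}}$, where the pairs $(Y_{1,h},Y_{2,h})$ are i.i.d. with marginals $P_0$ and independent of the weights. Expanding the covariance gives
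$$\mathrm{Corr}_k(\tilde P_1,\tilde P_2)=\frac{\mathbb E\sum_hw_{1,h}w_{2,h}}{\sqrt{t_1t_2}}\ \mathrm{Corr}_k(\delta_{Y_{1,1}},\delta_{Y_{2,1}}).$$
The first factor lies in $[0,1]$. The second is at least $-1+a_*$, by Proposition 2 with tie probabilities equal to one. These priors therefore never go below $-1+a_*$, however small their tie probabilities.

## 4 Extremal Correlations of Dirichlet Processes

In this section $\tilde P_i\sim\mathrm{DP}(c_i,P_0)$. With the marginals fixed, the correlation is affine in the joint law, so its range is an interval with endpoints $\rho_-$ and $\rho_+$. Put
$$\mathrm{gap}_\pm=1\mp\rho_\pm,\qquad u_i=(1+c_i)^{-1/2},\qquad\Delta_\pm=|u_1\mp u_2|,\qquad c=\min(c_1,c_2).$$
Note that $\mathrm{Var}_k(\tilde P_i)=Tu_i^2$.

**Theorem 3.** *There are a universal constant $C$ and, for each $\gamma\in(0,1)$, a constant $C_\gamma$ depending only on $\gamma$, such that the following hold for $c\ge1$.*

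*(i) For every $N$,*
$$T\,\mathrm{gap}_\pm\le C\Big(\frac{S_N}c+\sum_{j>N}\lambda_j\Big).$$

*(ii) If $N\le n$ and $K_N\le c^{1-\gamma}$, then*
$$\Big|\sqrt{T\,\mathrm{gap}_\pm}-\Delta_\pm\sqrt{\frac{\Gamma_N}3}\Big|\le\Big\{C_\gamma c^{-\gamma/4}+C\Big(1-\frac{S_N}{S_n}\Big)^{1/4}\Big\}\sqrt{\frac{S_n}c}+C\Big(\sum_{j>n}\lambda_j\Big)^{1/2}.$$

Part (i) implies that $\rho_\pm\to\pm1$ as $c\to\infty$, whatever the ratio $c_1/c_2$. The next result gives the speed.

**Theorem 4.** *Let $c\to\infty$, with no other constraint on $(c_1,c_2)$.*

*(i) Along pairs with $\Delta_\pm\ne0$,*
$$\liminf\frac{\mathrm{gap}_\pm}{\Delta_\pm^2}\ge\frac{\Gamma}{3T}>0 .$$

*(ii) If $S<\infty$, then*
$$\mathrm{gap}_\pm=\frac\Gamma{3T}\,\Delta_\pm^2+o(1/c).$$
*In particular, for $c_1=c_2=c$ we have $\rho_-=-1+4\Gamma/(3Tc)+o(1/c)$.*

The summability condition covers the Gaussian kernel with both base measures used in the experiments of CLM.

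**Proposition 5.** *Let $k$ be a Gaussian kernel of any bandwidth. Then $S<\infty$ if $P_0$ has a density bounded above and below on $\mathbb X=[0,1]^m$, or if $P_0$ is a normal distribution on $\mathbb X=\mathbb R$.*

**Remark 2.** By Theorem 14 and Example 3 of CLM, the Gaussian kernel correlation of two univariate normal location mixtures with a common component variance equals that of their mixing measures at a larger bandwidth. Formula (1) therefore also holds for such Dirichlet process mixtures, with the univariate base measures of Proposition 5.

## 5 Stable Detection of Exchangeability

We return to the question raised by Example 1. Let $\Lambda(c)$ be the smallest constant such that
$$\mathcal E(Q)\le\Lambda(c)\,\big\{1-\mathrm{Corr}_k(\tilde P_1,\tilde P_2)\big\}\tag{2}$$
for all $c_1,c_2\ge c$ and all couplings $Q$ of $\mathrm{DP}(c_1,P_0)$ and $\mathrm{DP}(c_2,P_0)$.

**Corollary 6.** *We have $\limsup_{c\to\infty}\Lambda(c)\le3T^2/\Gamma<\infty$. If $S<\infty$, then $\Lambda(c)\to3T^2/\Gamma$.*

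Thus, for Dirichlet marginals with large concentrations, Theorem 5 of CLM has a linear stability estimate, and (2) is asymptotically optimal when $S<\infty$.

There is no stability relative to the prior variances. If $c_2=4c_1+3$, every coupling has $\mathcal E(Q)\ge T(u_1-u_2)^2=\mathrm{Var}_k(\tilde P_2)$. Nevertheless, when $S<\infty$, the correlation can be as large as $1-(1+o(1))\Gamma/(12Tc_1)$. A correlation near $1$ rules out such a mismatch of concentrations only when it is within a multiple of $1/c_1$ of $1$.

## 6 From Smooth to Rough Kernels

A rough kernel sees small sets, on which a Dirichlet process is strongly skewed. This can enlarge the gaps. The next theorem applies to Matérn kernels of smoothness $s-m/2$.

**Theorem 7.** *Let $\mathbb X=[0,1]^m$, and let $P_0$ have a density bounded above and below. Suppose that $\mathbb H_k$ is the Sobolev space $H^s(\mathbb X)$ with an equivalent norm, where $s>m/2$. Put*
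$$r(c)=\begin{cases}c^{-1},&s>m,\\ c^{-1}\log c,&s=m,\\ c^{1-2s/m},&s<m.\end{cases}$$
*There is $C=C(k,P_0)$ such that, for $c\ge C$,*
$$C^{-1}\,c\Delta_\pm^2\,r(c)\le\mathrm{gap}_\pm\le C\,r(c).$$
*Hence $\mathrm{gap}_-\asymp r(c)$, and $\mathrm{gap}_+\asymp r(c)$ when $c_1/c_2$ is bounded away from $1$. If $s>m$, then $S<\infty$.*

The one-dimensional Laplace kernel has $s=m=1$. Its constant can still be computed, because Theorem 3 allows $N$ to be almost as large as $c$.

**Theorem 8.** *Let $k(x,y)=e^{-|x-y|/\beta}$ on $\mathbb X=[0,L]$, and let $P_0$ have a strictly positive density $p\in C^2[0,L]$. As $c\to\infty$,*
$$\mathrm{gap}_\pm=\frac{L}{3\sqrt3\,\pi\beta T}\,\Delta_\pm^2\log c+o\Big(\frac{\log c}c\Big).$$

The density enters the leading term only through the normalization $T$.

## 7 Discussion

For Dirichlet marginals with a common base measure, the range of the kernel correlation and the stability of its detection property are governed by the same third-moment functional. Under the assumptions of Theorems 4 and 8, the bounds are sharp including their constants. The choice of kernel has no effect for multivariate species sampling priors (CLM, Theorem 13), but over all couplings it can change the order of the gaps.

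We have not treated unequal base measures, which arise a posteriori. The exact order for the product Laplace kernel in dimension $m\ge2$ also remains open. Finally, our near-extremal couplings come from a continuity equation, and we do not know whether they can be matched by a prior with tractable predictive distributions.

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 433–477.

Ascolani, F., Franzolini, B., Lijoi, A. and Prünster, I. (2024). Nonparametric priors with full-range borrowing of information. *Biometrika* 111, 945–969.

Bonis, T. (2024). Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248.

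Catalano, M., Lavenant, H. and Mascari, F. (2025). Measuring partial exchangeability with reproducing kernel Hilbert spaces. arXiv:2509.20221.

Courant, R. and Hilbert, D. (1953). *Methods of Mathematical Physics*, Vol. I. Interscience.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Fang, X., Su, Z.-Y., Wang, J. and Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

Fathi, M. (2018). Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Franzolini, B., Lijoi, A., Prünster, I. and Rebaudo, G. (2025). Multivariate species sampling models. arXiv:2503.24004.

Gan, H. L., Röllin, A. and Ross, N. (2017). Dirichlet approximation of equilibrium distributions in Cannings models with mutation. *Adv. Appl. Probab.* 49, 927–959.

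Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 256–306.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* 15, 360–375.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Rio, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. *Electron. Commun. Probab.* 16, 96–103.

Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

Whitt, W. (1976). Bivariate distributions with given marginals. *Ann. Statist.* 4, 1280–1289.

---

# Supplementary Material

Section SM1 develops the moment and transport estimates. Section SM2 proves the statements of the main text in order.

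We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the norm of $L^q(P_0)$. For a vector $x$ and a random vector $U$, put
$$|x|_\lambda^2=\sum_j\lambda_jx_j^2,\qquad\|U\|=(\mathbb E|U|_\lambda^2)^{1/2},$$
and let $\langle\cdot,\cdot\rangle_\lambda$ be the associated inner product. The Wasserstein distance $W(U,U')$ is the infimum of $\|U-U'\|$ over couplings of the two laws. In Section SM1 and in the proof of Theorem 3, the constants $C$ are universal.

## SM1 Auxiliary Results

### Moments and integration by parts

In Lemmas SM1–SM3 we consider a single process $\tilde P\sim\mathrm{DP}(c,P_0)$ with $c\ge1$. Define
$$Z(g)=\sqrt{c+1}\,(\tilde P-P_0)g,\qquad Z_j=Z(\phi_j),\qquad\alpha=\frac{\sqrt{c+1}}c,\qquad\epsilon=\frac{2\sqrt{c+1}}{c+2}.$$
For bounded functions $g,h$ with $P_0g=P_0h=0$, let
$$A(g,h)=\alpha Z(gh)-c^{-1}\{Z(g)Z(h)-P_0(gh)\},\qquad A_{ij}=A(\phi_i,\phi_j).\tag{SM1}$$

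**Lemma SM1.** *Let $g,h,g_r,h_r$ be bounded and $P_0$-centred.*

*(a) $\mathbb E[Z(g)Z(h)]=P_0(gh)$ and $\mathbb E[Z(g_1)Z(g_2)Z(g_3)]=\epsilon P_0(g_1g_2g_3)$.*

*(b) For a finite sum $H(x,y)=\sum_rg_r(x)h_r(y)$,*
$$\mathrm{Var}\Big(\sum_rZ(g_r)Z(h_r)\Big)\le2\iint H^2\,dP_0\,dP_0+\frac6c\int H(x,x)^2\,dP_0(x).$$

*(c) For even $q$, $\mathbb EZ(g)^q\le C_q(\|g\|_2+c^{-1/2}\|g\|_\infty)^q$.*

*(d) For $f\in C^1(\mathbb R^n)$, evaluated at $(Z_1,\dots,Z_n)$,*
$$\mathbb E[Z(g)f]=\sum_{j\le n}\mathbb E\big[\{P_0(g\phi_j)+A(g,\phi_j)\}\,\partial_jf\big].$$

*(e) $\mathbb EA(g,h)^2\le Cc^{-1}\{P_0(g^2h^2)+P_0(g^2)P_0(h^2)\}$. In particular, $\mathbb EA_{ij}^2\le C\tau_{ij}/c$.*

*Proof.* Write $\tilde P=\tilde\mu/\tilde\mu(\mathbb X)$, where $\tilde\mu$ is a gamma process with shape $cP_0$. Its total mass is Gamma$(c)$ and independent of $\tilde P$ (Ferguson, 1973). The joint cumulant of $\tilde\mu(g_1),\dots,\tilde\mu(g_r)$ is $c\,(r-1)!\,P_0(g_1\cdots g_r)$, and
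$$\mathbb E\prod_{i\le r}Z(g_i)=\frac{(c+1)^{r/2}}{c(c+1)\cdots(c+r-1)}\,\mathbb E\prod_{i\le r}\tilde\mu(g_i).$$
This gives (a). For $r\ge2$, the $r$-th cumulant of $\tilde\mu(g)/\sqrt c$ is at most $(r-1)!\,\|g\|_2^2(\|g\|_\infty/\sqrt c)^{r-2}$ in absolute value. The moment–cumulant formula then gives (c).

For $r=4$ we obtain
$$\mathbb E\prod_{i\le4}Z(g_i)=\frac{c(c+1)}{(c+2)(c+3)}\Big\{\sum_{\text{pairings}}P_0(g_ig_j)P_0(g_{i'}g_{j'})+\frac6cP_0(g_1g_2g_3g_4)\Big\}.$$
In the second moment of the sum in (b), one pairing gives the squared mean, and each of the other two gives at most $\iint H^2\,dP_0\,dP_0$. The prefactor is below one, so (b) follows. Parts (a) and (b) imply (e).

Part (d) is the Stein identity of the Dirichlet distribution; see Gan et al. (2017). For a Dirichlet vector $w$ with parameters $(cp_a)_a$, it reads
$$c\,\mathbb E[(w_a-p_a)F(w)]=\sum_b\mathbb E[w_a(\delta_{ab}-w_b)\,\partial_bF(w)].$$
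For the monomial $F=\prod_bw_b^{n_b}$ of degree $d$, both sides equal $c(n_a-p_ad)\,\mathbb EF/(c+d)$. By density, the identity holds for $F\in C^1$. Approximating $g,\phi_1,\dots,\phi_n$ uniformly by centred simple functions gives
$$\mathbb E[Z(g)f]=\frac{c+1}c\sum_j\mathbb E\big[\{\tilde P(g\phi_j)-\tilde P(g)\tilde P(\phi_j)\}\,\partial_jf\big].$$
Substituting $\tilde P=P_0+Z/\sqrt{c+1}$ gives (d). ∎

### Velocities

Let $(X_t)$ be a family of random vectors in $\mathbb R^n$ with weakly continuous laws, indexed by a compact interval. A jointly measurable, $L^2$-bounded family $(V_t)$ is a *velocity* if
$$\frac d{dt}\mathbb Ef(X_t)=\mathbb E[V_t\cdot\nabla f(X_t)]\qquad\text{for all }f\in C_c^\infty(\mathbb R^n).$$
The laws then solve the continuity equation with the square-integrable field $\bar V_t(x)=\mathbb E[V_t\mid X_t=x]$.

The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) provides a random absolutely continuous path $(\xi_t)$ such that $\xi_t$ has the law of $X_t$ for every $t$, and $\dot\xi_t=\bar V_t(\xi_t)$ for almost every $t$. By Jensen's inequality,
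$$\|\dot\xi_t-h_t(\xi_t)\|\le\|V_t-h_t(X_t)\|\tag{SM2}$$
for any deterministic maps $h_t$. In particular, $W(X_{t_0},X_{t_1})\le\int_{t_0}^{t_1}\|V_t\|\,dt$.

From now on $Z$ also denotes the vector $(Z_1,\dots,Z_n)$, the dimension being stated in each case. Let $G$ be an independent standard Gaussian vector, and put
$$X_\theta=Z\cos\theta+G\sin\theta,\qquad0\le\theta\le\pi/2 .$$

**Lemma SM2.** *In dimension $n$, we have $W(Z,X_\theta)\le C\theta\sqrt{S_n/c}$. If $\theta>0$, $N\le n$, and $Y$ is obtained from $X_\theta$ by replacing each coordinate $j>N$ by $G_j$, then*
$$W(X_\theta,Y)\le C\theta^{-1}\sqrt{(S_n-S_N)/c}.$$

*Proof.* Allow separate angles, $X_j=Z_j\cos\theta_j+G_j\sin\theta_j$. Lemma SM1(d) and Gaussian integration by parts give
$$\partial_{\theta_j}\mathbb Ef(X)=-\sin\theta_j\sum_i\cos\theta_i\,\mathbb E[A_{ij}\,\partial_{ij}f(X)].\tag{SM3}$$
For $i\le j$, we integrate by parts in the coordinate with the smaller index:
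$$\mathbb E[A_{ij}\,\partial_{ij}f(X)]=(\sin\theta_i)^{-1}\,\mathbb E[A_{ij}G_i\,\partial_jf(X)].$$
The motion is thereby assigned to the coordinate with the smaller weight $\lambda_j$.

First let all angles increase together from $0$ to $\theta$. We obtain a velocity $V_j=\sum_{i\le j}d_{ij}A_{ij}G_i$ with deterministic coefficients $|d_{ij}|\le2$. By the independence of $G$ and Lemma SM1(e), $\|V\|^2\le CS_n/c$.

Next let only the angles with index above $N$ increase from $\theta$ to $\pi/2$. The velocity has the same form, with $V_j=0$ for $j\le N$ and $|d_{ij}|\le2/\sin\theta$. Hence $\|V\|^2\le C(S_n-S_N)/(c\theta^2)$. ∎

### The leading term of the velocity

We now work in dimension $N$. Define
$$B_{ijl}=\frac{\kappa_{ijl}}{\lambda_i^{-1}+\lambda_j^{-1}+\lambda_l^{-1}},\qquad b^l=\big(B_{ijl}/\lambda_l\big)_{i,j\le N},\qquad v_l(x)=x^\top b^lx-\operatorname{tr}b^l .$$
We write $B(x,y,z)=\sum B_{ijl}x_iy_jz_l$. The symmetry of $B$ gives
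$$\sum_l\lambda_l|b^l|^2=\frac{\Gamma_N}3,\qquad\sum_{i,j,l}\kappa_{ijl}\,\partial_{ijl}f=3\sum_l\operatorname{tr}(b^l\,\nabla^2\partial_lf).\tag{SM4}$$

**Lemma SM3.** *Assume $\eta:=K_N/c\le1$.*

*(a) $\|v(G)\|^2=2\Gamma_N/3$, $\ \|v(Z)\|^2\le(2+6\eta)\Gamma_N/3$, and $\|v(X_\theta)\|^2\le C\Gamma_N$.*

*(b) On every interval $[\theta_0,\pi/2]$ with $\theta_0>0$, the family $(X_\theta)$ has a velocity*
$$-3\alpha\sin\theta\cos^2\theta\;v(X_\theta)+E_\theta,\qquad\|E_\theta\|\le\frac C{\sin\theta}\sqrt{\frac{\eta S_N}c}.$$

*Proof.* Put $\Phi=(\phi_1,\dots,\phi_N)^\top$, $\psi_{ij}=\phi_i\phi_j-\delta_{ij}$, $a=\cos\theta$, $\sigma=\sin\theta$ and $X=X_\theta$. Let $b$ be a symmetric matrix with $|b|=1$, and let $h=\Phi^\top b\Phi$. Then $P_0h^2\le K_NP_0|b\Phi|^2=K_N$, so Lemma SM1(b) gives
$$\mathrm{Var}(Z^\top bZ)\le2+6\eta .\tag{SM5}$$
Part (a) follows from (SM4), (SM5), $\mathrm{Var}(G^\top bG)=2$ and the identity
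$$v_l(X)=a^2v_l(Z)+\sigma^2v_l(G)+2a\sigma Z^\top b^lG .$$
We prove (b) in three steps.

*Step 1.* For $b$ as above and $A=(A_{ij})$, we claim that
$$\mathbb E|Ab|^2+\mathbb E(\operatorname{tr}Ab)^2+\mathbb E|AbZ|^2\le C\eta .\tag{SM6}$$
The entries of $Ab$ are $A(\phi_i,(b\Phi)_j)$, so Lemma SM1(e) bounds the first term by $C(K_N+N)/c$. The bound on the second term follows from (SM5) and
$$\operatorname{tr}Ab=\alpha Z(h)-c^{-1}(Z^\top bZ-\operatorname{tr}b).$$

For the third term, write
$$AbZ=\alpha J-c^{-1}(Z^\top bZ)Z+c^{-1}bZ,\qquad J_i=\sum_jZ(\psi_{ij})\,Z((b\Phi)_j).$$
Since $\mathbb EJ_i=P_0(\phi_ih)$, Bessel's inequality gives $|\mathbb EJ|^2\le K_N$. The function associated with $J_i$ in Lemma SM1(b) is
$$H_i(x,y)=\phi_i(x)\,\Phi(x)^\top b\,\Phi(y)-(b\Phi(y))_i .$$
These functions satisfy
$$\sum_i\iint H_i^2\,dP_0\,dP_0\le2K_N+2,\qquad\sum_i\int H_i(x,x)^2\,dP_0(x)\le2K_N^2+2 .$$
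Hence $\mathbb E|J|^2\le CK_N$.

By Jensen's inequality, $|Z|^2\le(c+1)K_N$ a.s. Also $\mathbb E|Z|^2=N$ and $(\operatorname{tr}b)^2\le N$. Therefore
$$\mathbb E\big[|Z|^2(Z^\top bZ)^2\big]\le2N^2+2(c+1)K_N\mathrm{Var}(Z^\top bZ)\le CcK_N .$$
Together with $\mathbb E|bZ|^2=1$ and $\alpha^2\le2/c$, this proves (SM6).

*Step 2.* For a smooth compactly supported vector field $F$, Lemma SM1(d) and Gaussian integration by parts yield
$$\mathbb E[X\cdot F(X)-\operatorname{div}F(X)]=a^2\sum_{i,j}\mathbb E[A_{ij}\,\partial_jF_i(X)].$$
Take $F(x)=w(x)\,bx+b\nabla w(x)$, with $w\in C_c^\infty$ and $b$ any symmetric matrix. Integrating the right side by parts in $G$ gives
$$\mathbb E\operatorname{tr}\big(b\,\nabla^2w(X)\big)=\mathbb E\big[(X^\top bX-\operatorname{tr}b-R_b)\,w(X)\big],\tag{SM7}$$
where
$$R_b=a^2\sigma^{-1}G^\top AbX+a^2\sigma^{-2}(G^\top AbG-\operatorname{tr}Ab).$$
Substitute $X=aZ+\sigma G$ and condition on $\tilde P$. By (SM6), $\mathbb ER_b^2\le C\eta\,\sigma^{-4}|b|^2$.

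*Step 3.* Insert (SM1) into (SM3), with all angles equal, and apply Lemma SM1(d) to $Z(\psi_{ij})$. We obtain
$$\begin{aligned}\frac d{d\theta}\mathbb Ef(X)={}&-\alpha\sigma a^2\sum_{i,j,l}\kappa_{ijl}\,\mathbb E\,\partial_{ijl}f-\alpha\sigma a^2\sum_{i,j,l}\mathbb E[A(\psi_{ij},\phi_l)\,\partial_{ijl}f]\\&+\frac{\sigma a}c\sum_{i,j}\mathbb E[(Z_iZ_j-\delta_{ij})\,\partial_{ij}f].\end{aligned}$$

By (SM4) and (SM7), the first sum has velocity $-3\alpha\sigma a^2\{v(X)-(R_{b^l})_l\}$. Its error part has squared norm at most $C\eta\Gamma_N/(c\sigma^2)$.

In the second sum, integrate by parts in $G_l$ and $G_{\min(i,j)}$. The resulting velocity has $j$-th coordinate
$$-\frac{\alpha a^2}\sigma\sum_{i\le j}\sum_{l\le N}(2-\delta_{ij})\,A(\psi_{ij},\phi_l)\,(G_iG_l-\delta_{il}).$$
Lemma SM1(e) gives $\sum_l\mathbb EA(\psi_{ij},\phi_l)^2\le C\eta\,\tau_{ij}$. The squared norm of this velocity is therefore at most $C\eta S_N/(c\sigma^2)$.

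In the third sum, integrate by parts in $G_{\min(i,j)}$. Lemma SM1(b) gives $\mathbb E(Z_iZ_j-\delta_{ij})^2\le6\tau_{ij}$, so the velocity has squared norm at most $CS_N/c^2\le C\eta S_N/c$.

Adding the three errors and using $\Gamma_N\le S_N$ proves (b). ∎

### Continuity of the cubic form

We return to two processes, distinguished by superscripts, with $c=\min(c_1,c_2)$.

**Lemma SM4.** *Assume $K_N\le c^{1-\gamma}$. There is a norm $M$ on $\mathbb R^N$ such that*
$$|B(x,y,z)|\le M(x)\,|y|_\lambda|z|_\lambda,\qquad|v(x)-v(y)|_\lambda\le\{M(x)+M(y)\}\,|x-y|_\lambda .$$
*Moreover, suppose that each of $U,U'$ has the law of some $\pm X_\theta^{(i)}$, and that $\|U-U'\|\le C\sqrt{S_N/c}$. Then*
$$\big\|\{M(U)+M(U')\}(U-U')\big\|\le C_\gamma\,c^{-\gamma/4}\sqrt{S_N}.$$

*Proof.* Fix an even $q\ge20/\gamma$ and define
$$M(x)=K_N^{1/q}\max_{n\le N}\Big\|\sum_{j\le n}x_j\phi_j\Big\|_q .$$
For $t>0$ put $x_t=\sum_{j\le N}e^{-t/\lambda_j}x_j\phi_j$. Then
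$$B(x,y,z)=\int_0^\infty P_0(x_ty_tz_t)\,dt,\qquad\int_0^\infty\|y_t\|_2^2\,dt=\tfrac12|y|_\lambda^2 .$$
The factors $e^{-t/\lambda_j}$ are nonincreasing in $j$, so summation by parts gives $\|x_t\|_q\le K_N^{-1/q}M(x)$.

Let $2/r+1/q=1$. From $\|y_t\|_\infty\le K_N^{1/2}\|y_t\|_2$ we get $\|y_t\|_r\le K_N^{1/(2q)}\|y_t\|_2$. Hölder's inequality in $L^1(P_0)$, followed by the Cauchy–Schwarz inequality in $t$, proves the bound on $B$. The bound on $v$ follows from
$$\langle v(x)-v(y),z\rangle_\lambda=B(x+y,\,x-y,\,z).$$

For $\zeta\in\operatorname{supp}P_0$ and $n\le N$, the function $g=\sum_{j\le n}\phi_j(\zeta)\phi_j$ satisfies $\|g\|_2\le K_N^{1/2}$ and $\|g\|_\infty\le K_N\le(cK_N)^{1/2}$. By Lemma SM1(c) and the Gaussian moments,
$$\mathbb E\Big|\sum_{j\le n}U_j\phi_j(\zeta)\Big|^q\le C_qK_N^{q/2}.$$
Integrating in $\zeta$ and summing over $n$ gives $\mathbb EM(U)^q\le C_qK_N^{q/2+2}$. With $R=c^{1/2-\gamma/4}$, it follows that
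$$\mathbb E\big[M(U)^4\,\mathbb 1\{M(U)>R\}\big]\le R^{4-q}\,\mathbb EM(U)^q\le C_q\,c^{4-\gamma q/4}\le C_q/c .$$
Lemma SM1(c) also gives $\mathbb EU_j^4\le C$, so $\mathbb E|U|_\lambda^4\le C(\sum_{j\le N}\lambda_j)^2\le CS_N^2$. The same bounds hold for $U'$. Splitting at $M(U)=R$ and using the Cauchy–Schwarz inequality, we find
$$\|M(U)(U-U')\|\le R\,\|U-U'\|+C_q\,c^{-1/4}\sqrt{S_N}.$$
The same holds with $M(U')$ in place of $M(U)$, which proves the claim. ∎

## SM2 Proofs of the Statements

### Proof of Lemma 1

If $h\in\mathbb H_k$ is orthogonal to every $e_j$, then $h$ has zero variance under $P_0$. Being continuous, it is constant on $\operatorname{supp}P_0$. Hence any finite signed measure $\xi$ of mass zero on this support satisfies
$$\mu_k(\xi)=\sum_j\sqrt{\lambda_j}\,\xi(\phi_j)\,e_j .$$
This gives the first claim. Bessel's inequality gives $\sum_l\kappa_{ijl}^2\le\tau_{ij}$, so $\Gamma_N\le S_N$.

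Suppose that a centred $g\in L^2(P_0)$ is orthogonal to all $\phi_j$. Then $\mu_k(gP_0)=0$. Applying the characteristic property to the normalized positive and negative parts of $gP_0$ shows that $g=0$. So $(\phi_j)$ is a basis of the centred subspace of $L^2(P_0)$, which is infinite-dimensional because $P_0$ is atomless.

If all $\kappa_{ijl}$ vanished, we would have $\phi_i\phi_j=\delta_{ij}$ almost everywhere. But $\phi_1^2=\phi_2^2=1$ contradicts $\phi_1\phi_2=0$. Hence $\Gamma>0$. ∎

### Proof of Proposition 2

The symmetric tensor $\kappa$ is nonzero. By polarization there is a unit vector $f\in\mathbb H_k$ such that $g=f-P_0f$ has $P_0g^3>0$. Put $U_i=\tilde P_i(g)/\sqrt{t_i}$. Since $\mathrm{Var}_k(\tilde P_i)=t_iT$, projecting on $f$ gives
$$2T\,\{1+\mathrm{Corr}_k(\tilde P_1,\tilde P_2)\}\ge\mathbb E(U_1+U_2)^2 .$$

Let $m_i=\mathbb E(\sum_hw_{i,h}^2)^2/t_i^2\ge1$. Conditioning on the weights of $\tilde P_i$ and using $(\sum_hw_h^2)^2\le\sum_hw_h^3$, we get
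$$\mathbb EU_i^3\ge m_i\sqrt{t_i}\,P_0g^3,\qquad\mathbb EU_i^4\le3m_i\,P_0g^4 .$$
Now $x^3+y^3=(x+y)(x^2-xy+y^2)$ and $(x^2-xy+y^2)^2\le\frac92(x^4+y^4)$. The Cauchy–Schwarz inequality therefore yields
$$\min(t_1,t_2)\,(P_0g^3)^2(m_1+m_2)^2\le\tfrac{27}2\,P_0g^4\,(m_1+m_2)\,\mathbb E(U_1+U_2)^2 .$$
The result follows with $a_*=2(P_0g^3)^2/(27\,T\,P_0g^4)$. This is below $1$ because $(P_0g^3)^2\le P_0g^2\,P_0g^4\le T\,P_0g^4$. ∎

### Proof of Theorem 3

Let $Z^{(i)}$ be the full sequence of coefficients of $\tilde P_i$. By Lemma 1,
$$\|Z^{(1)}\mp Z^{(2)}\|^2=2T\,\{1\mp\mathrm{Corr}_k(\tilde P_1,\tilde P_2)\}.$$
Any coupling of the sequences lifts to the random probabilities, by drawing each $\tilde P_i$ from its conditional law given $Z^{(i)}$. Thus
$$\sqrt{2T\,\mathrm{gap}_\pm}=W(Z^{(1)},\pm Z^{(2)}).\tag{SM8}$$
Truncating either sequence after $n$ coordinates moves it by $(\sum_{j>n}\lambda_j)^{1/2}$ in the norm $\|\cdot\|$. Part (i) follows from Lemma SM2 with $\theta=\pi/2$, the symmetry of $G$ and the triangle inequality.

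*Lower bound in (ii).* Let $(U,U')$ be an optimal coupling of the first $N$ coordinates of $Z^{(1)}$ and $\pm Z^{(2)}$, and let $D=U-U'$. Then $\|D\|\le\sqrt{2T\,\mathrm{gap}_\pm}$, and $\|D\|\le C\sqrt{S_N/c}$ by Lemma SM2. We have
$$B(U,U,U)-B(U',U',U')=3B(U',U',D)+B(U+2U',D,D).$$
By Lemma SM1(a), the left side has expectation $(\epsilon_1\mp\epsilon_2)\Gamma_N$. Since $\mathbb ED=0$, we also have $\mathbb EB(U',U',D)=\mathbb E\langle v(U'),D\rangle_\lambda$. Lemmas SM3(a) and SM4, with $\eta\le c^{-\gamma}$, now give
$$|\epsilon_1\mp\epsilon_2|\,\Gamma_N\le\|D\|\Big(\sqrt{6\Gamma_N}+C_\gamma c^{-\gamma/4}\sqrt{S_N}\Big).$$
As $\epsilon_i=2u_i/(1+u_i^2)$,
$$|\epsilon_1\mp\epsilon_2|=\frac{2\Delta_\pm(1\mp u_1u_2)}{(1+u_1^2)(1+u_2^2)}\ge\frac{2\Delta_\pm}{1+4/c}.\tag{SM9}$$
After enlarging $C_\gamma$, we obtain
$$\sqrt{2T\,\mathrm{gap}_\pm}\ge\frac{2\Delta_\pm\Gamma_N}{\sqrt{6\Gamma_N}+C_\gamma c^{-\gamma/4}\sqrt{S_N}}.\tag{SM10}$$
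The inequalities $x^2/(x+y)\ge x-y$ and $\Delta_\pm\le2/\sqrt c$ give the required lower bound.

*Upper bound in (ii).* Set
$$\theta_0=\max\{c^{-\gamma},\,1-S_N/S_n\}^{1/4}\in(0,1].$$
Truncate both sequences at $n$ and apply both parts of Lemma SM2 with $\theta=\theta_0$. Each part costs at most $C\theta_0\sqrt{S_n/c}$. Afterwards, the coordinates $N<j\le n$ are standard Gaussian and independent of the first $N$, so they can be coupled identically. Hence, with $X^{(i)}_{\theta_0}$ in dimension $N$,
$$\sqrt{2T\,\mathrm{gap}_\pm}\le W\big(X^{(1)}_{\theta_0},\pm X^{(2)}_{\theta_0}\big)+C\theta_0\sqrt{\frac{S_n}c}+2\Big(\sum_{j>n}\lambda_j\Big)^{1/2}.\tag{SM11}$$

For each $i$, Lemma SM3(b) and (SM2) provide a path $(\xi^{(i)}_\theta)$ on $[\theta_0,\pi/2]$ with the laws of $X^{(i)}_\theta$. Because $\sqrt\eta/\theta_0\le c^{-\gamma/4}$, it satisfies
$$\big\|\dot\xi^{(i)}_\theta+3\alpha_i\sin\theta\cos^2\theta\;v(\xi^{(i)}_\theta)\big\|\le Cc^{-\gamma/4}\sqrt{S_N/c}.$$
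Its endpoint $G^{(i)}=\xi^{(i)}_{\pi/2}$ is standard Gaussian. By Lemma SM3(a), $\|\xi^{(i)}_\theta-G^{(i)}\|\le C\sqrt{S_N/c}$. Lemma SM4 then gives
$$\|v(\xi^{(i)}_\theta)-v(G^{(i)})\|\le C_\gamma c^{-\gamma/4}\sqrt{S_N}.$$
Integrating over $\theta$, we obtain
$$\big\|\xi^{(i)}_{\theta_0}-G^{(i)}-\alpha_i\cos^3\theta_0\;v(G^{(i)})\big\|\le C_\gamma c^{-\gamma/4}\sqrt{S_N/c}.$$

Glue the two paths so that $G^{(2)}=\pm G^{(1)}$. Since $v$ is even,
$$\big\|\xi^{(1)}_{\theta_0}\mp\xi^{(2)}_{\theta_0}\big\|\le|\alpha_1\mp\alpha_2|\sqrt{2\Gamma_N/3}+C_\gamma c^{-\gamma/4}\sqrt{S_N/c}.$$
Finally, $\alpha_i=u_i(1+1/c_i)$, so $|\alpha_1\mp\alpha_2|\le\Delta_\pm+2c^{-3/2}$. Substitution into (SM11) completes the proof. ∎

### Proof of Theorem 4

Take $\gamma=1/2$. For fixed $N$, the condition $K_N\le\sqrt c$ eventually holds. By (SM10), the lower limit in (i) is at least $\Gamma_N/(3T)$. Letting $N\to\infty$ proves (i).

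If $S<\infty$, let $n\to\infty$ in Theorem 3(ii). This gives
$$\limsup_{c\to\infty}\sqrt c\,\Big|\sqrt{T\,\mathrm{gap}_\pm}-\Delta_\pm\sqrt{\Gamma_N/3}\Big|\le C\{S(S-S_N)\}^{1/4}.$$
Since $\sqrt c\,\Delta_\pm\le2$, letting $N\to\infty$ proves (ii). ∎

### Proof of Proposition 5

From here on, constants may depend on $k$ and $P_0$. It suffices to show that $\lambda_j$ decays faster than every power of $j$, and that $\|\phi_j\|_4^4\le C\lambda_j^{-\vartheta}$ for some $\vartheta\in(0,1)$. The Cauchy–Schwarz inequality then gives $S\le C\sum_jj\lambda_j^{1-\vartheta}<\infty$.

*The cube.* We use two standard facts for $s>m/2$. The singular values of the embedding of $H^s([0,1]^m)$ in $L^2$ are of order $j^{-s/m}$ (Edmunds and Triebel, 1996, Chapter 3). Sobolev interpolation gives
$$\|f\|_\infty\le C\,\|f\|_2^{1-m/(2s)}\,\|f\|_{H^s}^{m/(2s)}.\tag{SM12}$$
The Gaussian space $\mathbb H_k$ embeds continuously in every $H^s$. Thus $\lambda_j=O(j^{-2s/m})$ for every $s$, and $\|\phi_j\|_{H^s}\le C_s\lambda_j^{-1/2}$. By (SM12), $\|\phi_j\|_4^4\le\|\phi_j\|_\infty^2\le C_s\lambda_j^{-m/(2s)}$.

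*The normal base measure.* After a translation, $dP_0\propto e^{-2ax^2}dx$ and $k(x,y)=e^{-b(x-y)^2}$. Put $d=\sqrt{a^2+2ab}$ and define $z>0$ by $\tanh z=a/d$. By Rasmussen and Williams (2006, Section 4.3.1), the uncentred integral operator has eigenvalues and orthonormal eigenfunctions
$$\nu_n\propto e^{-2nz},\qquad h_n(x)\propto(2^nn!)^{-1/2}e^{-(d-a)x^2}H_n(\sqrt{2d}\,x),\qquad n\ge0,$$
where $H_n$ is the Hermite polynomial and the omitted factors do not depend on $n$. By the min–max principle, $\lambda_j\le\nu_{j-1}$.

Mehler's formula gives, for $\theta>0$,
$$F_\theta(x):=\sum_n\nu_n^\theta h_n(x)^2=C_\theta\exp\{2dx^2(\tanh z-\tanh\theta z)\}.$$
This function lies in $L^2(P_0)$ if $2\tanh\theta z>\tanh z$. By the strict concavity of $\tanh$, we can fix such a $\theta<1/2$.

Let $\|f\|_{(t)}^2=\sum_n\nu_n^{-t}P_0(fh_n)^2$, so that $\|\cdot\|_{(0)}=\|\cdot\|_2$ and $\|\cdot\|_{(1)}=\|\cdot\|_{\mathbb H_k}$. The Cauchy–Schwarz inequality gives $f^2\le F_\theta\|f\|_{(\theta)}^2$, and hence $\|f\|_4\le C\|f\|_{(\theta)}$.

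The Hermite generating function gives $P_0h_{2n+1}=0$ and $(P_0h_{2n})^2\propto\binom{2n}n4^{-n}e^{-4nz}$. Therefore $\|1\|_{(t)}<\infty$ for $t<1$. Fix $t\in(2\theta,1)$. Then $\|\phi_j\|_{(t)}\le C\lambda_j^{-1/2}$, and Hölder's inequality yields
$$\|\phi_j\|_4^4\le C\,\|\phi_j\|_{(t)}^{4\theta/t}\le C\lambda_j^{-2\theta/t}.\qquad∎$$

### Proof of Corollary 6

Writing $\rho$ for the kernel correlation, we have
$$\mathcal E(Q)=T\Delta_+^2+2Tu_1u_2(1-\rho).$$
Let $0<\Gamma'<\Gamma$. For large $c$, Theorem 4(i) gives $\Delta_+^2\le3T(1-\rho)/\Gamma'$ whenever $c_1,c_2\ge c$. Hence $\Lambda(c)\le3T^2/\Gamma'+2T/c$, which proves the first claim.

Conversely, take $c_1=c$ and $c_2=4c+3$, so that $\Delta_+^2=1/(4c+4)$. Inequality (2) implies $\Lambda(c)\ge T\Delta_+^2/\mathrm{gap}_+$. If $S<\infty$, the right side tends to $3T^2/\Gamma$ by Theorem 4(ii). ∎

### Proof of Theorem 7

*Upper bound.* The $\lambda_j$ are the squared singular values of the map $f\mapsto f-P_0f$ from $\mathbb H_k$ to $L^2(P_0)$. This is a rank-one perturbation of the Sobolev embedding, so $\lambda_j\asymp j^{-2s/m}$.

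If $f$ is in the span of $\phi_1,\dots,\phi_N$ and $\|f\|_2=1$, then $\|f\|_{H^s}\le C\lambda_N^{-1/2}$. By (SM12), $\|f\|_\infty^2\le CN$. Taking the supremum over $f$ gives $K_N\le CN$. Consequently
$$S_N\le2\sum_{j\le N}\lambda_j(j+K_j)\le C\sum_{j\le N}j^{1-2s/m},$$
which is bounded if $s>m$. Theorem 3(i) with $N=\lceil c\rceil$ gives $\mathrm{gap}_\pm\le Cr(c)$.

*Lower bound.* Fix a nonzero, nonnegative $\chi\in C_c^\infty((0,1)^m)$. For a dyadic cube $I$ of side $2^{-n}$ with lower corner $x_I$, set $\chi_I(x)=2^{nm/2}\chi(2^n(x-x_I))$.

Let $f_n=\sum_Ia_I\chi_I$ be a sum over the cubes of level $n$, with coefficient vector $a^{(n)}$. Then $\|f_n\|_{H^r(\mathbb R^m)}\le C_r2^{nr}|a^{(n)}|$. For integer $r$ this follows from the disjoint supports, and for other $r\ge0$ by interpolation. For $n\le n'$,
$$|\langle f_n,f_{n'}\rangle_{H^s}|\le\|f_n\|_{H^{2s}}\|f_{n'}\|_{L^2}\le C\,2^{-s(n'-n)}\big(2^{ns}|a^{(n)}|\big)\big(2^{n's}|a^{(n')}|\big).$$
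Summing gives $\|\sum_nf_n\|_{H^s}^2\le C\sum_n2^{2ns}|a^{(n)}|^2$. By duality, every finite signed measure $\xi$ satisfies
$$\sum_n\sum_{I\text{ of level }n}2^{-2ns}\,\xi(\chi_I)^2\le C\,\|\mu_k(\xi)\|_{\mathbb H_k}^2 .\tag{SM13}$$

Fix any coupling, and let $U=Z^{(1)}(\chi_I)$, $U'=\pm Z^{(2)}(\chi_I)$ and $g=\chi_I-P_0\chi_I$. If $2^{nm}\le c$, Lemma SM1(c) bounds the fourth moments of $U$ and $U'$ by a constant. If $n\ge n_0(P_0)$, then $P_0g^3\ge2^{nm/2}/C$. For such $n$, (SM9) and the Cauchy–Schwarz inequality give
$$\Delta_\pm2^{nm/2}\le C\,|\mathbb EU^3-\mathbb EU'^3|\le C\{\mathbb E(U-U')^2\}^{1/2}.$$

Apply (SM13) to the signed measure $\xi=(\tilde P_1-P_0)/u_1\mp(\tilde P_2-P_0)/u_2$, and take the infimum over couplings. Each level contains $2^{nm}$ cubes, so
$$\mathrm{gap}_\pm\ge C^{-1}\Delta_\pm^2\sum_{n_0\le n\le m^{-1}\log_2c}2^{2n(m-s)}\ \asymp\ c\Delta_\pm^2\,r(c).\qquad∎$$

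### Proof of Theorem 8

*Step 1: comparison kernels.* The space $\mathbb H_k$ is $H^1[0,L]$, with
$$\|f\|_{\mathbb H_k}^2=\frac\beta2\int_0^Lf'^2+\frac1{2\beta}\int_0^Lf^2+\frac{f(0)^2+f(L)^2}2 .$$
By the trace inequality, for each $\varepsilon>0$ there is $R<\infty$ such that
$$\frac\beta2\int_0^Lf'^2\le\|f\|_{\mathbb H_k}^2\le(1+\varepsilon)\frac\beta2\Big(\int_0^Lf'^2+R\,P_0f^2\Big).$$

Let $\varphi_0=1,\varphi_1,\dots$ be the $L^2(P_0)$-orthonormal eigenfunctions of $-\varphi''=\omega^2p\,\varphi$ with Neumann boundary conditions. Put $y(x)=\int_0^x\sqrt p$ and $Y=y(L)$. The Liouville asymptotics (Courant and Hilbert, 1953, Chapter V, §11) state that, uniformly in $x$,
$$\omega_j^2=\Big(\frac{j\pi}Y\Big)^2+O(1),\qquad\varphi_j(x)=\sqrt{\frac2Y}\;p(x)^{-1/4}\cos\frac{j\pi y(x)}Y+O\Big(\frac1j\Big).\tag{SM14}$$

For $R\ge0$, define
$$k_R(x,x')=\sum_{j\ge1}\frac2{\beta(\omega_j^2+R)}\,\varphi_j(x)\varphi_j(x').$$
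This kernel is bounded and continuous. It is characteristic because the span of $\varphi_0,\varphi_1,\dots$ is dense in $H^1$, and hence in $C[0,L]$.

Dualizing the norm comparison shows that, for every signed measure $\xi$ of mass zero,
$$(1+\varepsilon)^{-1}\|\mu_{k_R}(\xi)\|^2_{\mathbb H_{k_R}}\le\|\mu_k(\xi)\|^2_{\mathbb H_k}\le\|\mu_{k_0}(\xi)\|^2_{\mathbb H_{k_0}} .$$
By (SM8), the product $T\,\mathrm{gap}_\pm$ obeys the same comparison. It is therefore enough to prove, for each fixed $R\ge0$, that the kernel $k_R$ satisfies
$$T\,\mathrm{gap}_\pm=\frac L{3\sqrt3\,\pi\beta}\,\Delta_\pm^2\log c+o\Big(\frac{\log c}c\Big).\tag{SM15}$$
All spectral quantities below refer to $k_R$, for which $\phi_j=\varphi_j$.

*Step 2: the growth of $\Gamma_N$.* Let $q_{t,N}(x,x')=\sum_{1\le j\le N}e^{-t\omega_j^2}\varphi_j(x)\varphi_j(x')$, and put
$$I_N(t)=\iint q_{t,N}^3\,dP_0\,dP_0=\sum_{i,j,l\le N}\kappa_{ijl}^2\,e^{-t(\omega_i^2+\omega_j^2+\omega_l^2)} .$$
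Then
$$\Gamma_N=\frac2\beta\int_0^\infty e^{-3Rt}I_N(t)\,dt .$$

By (SM14), as $t\downarrow0$,
$$q_{t,\infty}(x,x')=\{p(x)p(x')\}^{-1/4}\,\mathsf H_t\big(y(x),y(x')\big)+O\big(\log(1/t)\big)$$
uniformly, where $\mathsf H_t$ is the Neumann heat kernel on $[0,Y]$. By the method of images, $\mathsf H_t$ differs from $(4\pi t)^{-1/2}e^{-(y-y')^2/(4t)}$ by $O(t^{-1/6})$ in $L^3([0,Y]^2)$. The Gaussian term has $L^3$ norm of order $t^{-1/3}$, so both errors are negligible. Its cube integrates over $y'\in\mathbb R$ to $1/(4\sqrt3\,\pi t)$. Since $dP_0=p^{1/2}dy$,
$$I_\infty(t)\sim\frac1{4\sqrt3\,\pi t}\int_0^Yp^{-1/2}\,dy=\frac L{4\sqrt3\,\pi t}.\tag{SM16}$$

For an upper bound on $\Gamma_N$, use $I_N\le\sum_{i,j\le N}\tau_{ij}\le CN^2$ on $(0,N^{-2})$ and $I_N\le I_\infty$ elsewhere. The function $I_\infty$ decays exponentially at infinity.

For a lower bound, fix $\varepsilon'>0$. The difference $q_{t,\infty}-q_{t,N}$ tends to zero uniformly over $t\ge N^{-2+\varepsilon'}$, so the asymptotic (SM16) holds for $I_N$ in this range. Integrating and letting $\varepsilon'\downarrow0$, we obtain
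$$\Gamma_N\sim\frac{L\log N}{\sqrt3\,\pi\beta}.$$

*Step 3: conclusion.* Fix $\gamma\in(0,1/2)$, and take $N=\lfloor c^{1-2\gamma}\rfloor$ and $n=\lceil c\rceil$. By (SM14), the $\varphi_j$ are uniformly bounded and $\lambda_j\le Cj^{-2}$. For large $c$ we therefore have $K_N\le c^{1-\gamma}$, and
$$S_n\le C\log c,\qquad S_n-S_N\le C(1+\gamma\log c),\qquad\sum_{j>n}\lambda_j\le C/c,$$
with $C$ independent of $\gamma$. Theorem 3(ii) gives
$$\limsup_{c\to\infty}\sqrt{\frac c{\log c}}\ \Bigg|\sqrt{T\,\mathrm{gap}_\pm}-\Delta_\pm\sqrt{\frac{(1-2\gamma)L\log c}{3\sqrt3\,\pi\beta}}\Bigg|\le C\gamma^{1/4}.$$
Letting $\gamma\downarrow0$ proves (SM15), and hence the theorem. ∎
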